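# Sideslip and the limit of position accuracy in close formation flight

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how accurately a follower aircraft can hold a slot that is fixed in the wind frame of a maneuvering leader. The follower is a rigid body with constant aerodynamic derivatives and ideal actuators, and its control surfaces produce forces as well as moments. It starts from a symmetric level trim. All results are local about this trim and hold under explicit nondegeneracy conditions.

Even without disturbances, a leader roll of size $\epsilon$ forces a position error of order $\epsilon$, with an explicit constant, on every smooth exponentially stabilizing controller. This includes every such tuning of the controller of Zhang and Liu. The floor also holds for every controller, smooth or not, that keeps zero sideslip and keeps its states, inputs and input rates near trim.

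The floor can nevertheless be removed. If an explicit polynomial changes sign, a causal controller that knows the model and the current slot acceleration holds the undisturbed follower exactly in its slot. It rocks the wings with amplitude $O(\sqrt\epsilon)$, and this order is optimal. For a class of idealized airframes, exact tracking is possible if and only if the right-half-plane zero of the elevator exceeds twice that of the rudder. An F-16 example satisfies the conditions of both the lower bound and the construction.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $b,\ \bar c,\ S,\ m$ | Wing span, mean chord, wing area, mass |
| $\mathbf d=(\mathbf d_F,\mathbf d_M)$ | Disturbance acceleration and moment |
| $\mathbf F$; $\mathcal L,\mathcal M,\mathcal N$ | Body force; rolling, pitching, yawing moments |
| $\mathbf P,\ \mathbf P_d,\ \mathbf e$ | Follower position, slot position, error $\mathbf P-\mathbf P_d$ |
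| $\mathbf R=[\mathbf b_1,\mathbf b_2,\mathbf b_3]$ | Rotation from the body frame to the inertial frame |
| $T,\ \delta_a,\ \delta_e,\ \delta_r$ | Thrust, aileron, elevator, rudder |
| $V_0,\ \alpha_0,\ \beta$ | Trim speed, trim angle of attack, sideslip angle |
| $\boldsymbol\Theta=(\phi,\theta,\psi)$, $\boldsymbol\Omega=(p,q,r)$ | Attitude relative to trim, body rates |
| $\lambda,\ \kappa$ | Right-half-plane zeros of elevator and rudder |
| $\mu_l,\ \gamma_l,\ \chi_l$ | Bank, flight path and heading angles of the leader |

## I. Introduction

A follower aircraft saves fuel only while it stays in a small region of the leader's upwash. Zhang and Liu [1] fix this slot in the leader's wind frame and track it with command filtered backstepping and disturbance observers. Their inner loop holds zero sideslip, and their error bounds can be reduced at will by tuning. The forces of the control surfaces are included in lumped disturbances, which are assumed to vary slowly. These forces are generated by the controller, however, so the analysis leaves open what accuracy the complete aircraft can reach.

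The wind-frame slot makes this question pressing. With an inertial offset, an identical undisturbed follower could copy the leader's inputs. With a wind-frame offset, a roll of the leader moves the slot vertically, and the follower must respond at once. Known limitations for formations concern the propagation of errors along a string of aircraft [2, 3]. The limitation studied here arises with one follower.

Elevator lift makes a conventional aircraft non-minimum phase [4]. Unstable zeros limit linear tracking [5], and unstable zero dynamics limit nonlinear tracking [6, 7]. In particular, they obstruct asymptotic tracking of an open set of references by an analytic compensator [8]. The established remedies use the future reference [9], give up its timing [7], or redefine the output and tolerate an error in the original one [4, 10]. None of them gives exact tracking of an unannounced maneuver.

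Three local results are proved for the model of Section III.

1. **Lower bound.** Near trim, the error floor caused by the elevator holds for every zero-sideslip controller (Theorem 1).
2. **Construction.** If sideslip is allowed and a polynomial $\Pi$ changes sign, every sufficiently small slot motion can be tracked exactly, without preview or an added actuator (Theorem 2).
3. **Necessity.** The sign change is necessary when $\Pi$ has degree six and no multiple real root. For the idealized airframes of Definition 2, the exact criterion is $\lambda>2\kappa$ (Theorem 3).

The mechanism is the quadratic coupling of roll and yaw into pitch, familiar from inertial coupling [11] and two-torque attitude control [12]. Recovering an uncontrollable mode at second order is the idea of Coron and Crépeau [13], and Coron and Rivas [14] use it to build time-varying stabilizers. Obstructions due to a coercive quadratic drift are studied by Beauchard and Marbach [15]. These are the closest antecedents of the proofs. Part 1 of Theorem 1 is the classical interpolation constraint with a remainder. The zero-sideslip bound, the exact tracking result and the threshold appear to be new.

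Section II collects two lemmas, and Section III formulates the problem. Section IV proves the theorems, Section V treats the F-16, and Section VI concludes. The lemmas are proved in the appendices.

## II. Preliminaries

Write $\partial=d/dt$. Let $\|f\|$ be the essential supremum of $|f|$ on $\mathbb R$, and set

$$
\|f\|_n=\max_{0\le j\le n}\|\partial^jf\|,\qquad \mathscr Lf=\int_0^\infty e^{-\lambda t}f\,dt,\qquad [f]_n=\big(\mathscr L|f|^n\big)^{1/n}.
$$

The number $\lambda>0$ is specified in Section III. Constants $C$ may change from line to line.

**Lemma 1.**

1. Let $D$ be a polynomial of degree two with no root on the imaginary axis, and let $\deg D_j\le2$. If $f$ and the $g_j$ are bounded on $\mathbb R$ and $D(\partial)f=\sum_jD_j(\partial)g_j$ as distributions, then $\|f\|\le C\sum_j\|g_j\|$.
2. Let $f$ and $g$ be bounded, with $\dot f=af+g$ and $f(0)=0$. If $n\in\{2,3\}$ and the real number $a$ differs from $\lambda/n$, then $[f]_n\le[g]_n/|a-\lambda/n|$.

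The *symbol* of a real quadratic form in $f_0,\dots,f_n$ is the value of its Hermitian extension at $f_j=(i\omega)^j$. For a quadratic form $H(f_0,\dots,f_{n-1})$, put $H'=\sum_{j<n}f_{j+1}H_{f_j}$, where $H_{f_j}$ is a partial derivative. If $\dot f_j=\frac\lambda2f_j+f_{j+1}$ for $j<n$, then $\dot H-\lambda H=H'$. The following fact is standard for quadratic differential forms [16].

**Lemma 2.** Two quadratic forms in $f_0,\dots,f_n$ with the same symbol differ by $H'$ for some quadratic form $H(f_0,\dots,f_{n-1})$.

## III. Formulation of the slot tracking problem

### A. Follower dynamics

Let $\mathbf i_1,\mathbf i_2,\mathbf i_3$ be inertial axes, with $\mathbf i_3$ pointing down. The follower obeys

$$
\ddot{\mathbf P}=g\mathbf i_3+\frac{\mathbf{RF}}m+\mathbf d_F,\qquad \dot{\mathbf R}=\mathbf R[\boldsymbol\Omega]_\times,\qquad \mathbf I\dot{\boldsymbol\Omega}+\boldsymbol\Omega\times\mathbf I\boldsymbol\Omega=(\mathcal L,\mathcal M,\mathcal N)^T+\mathbf d_M. \tag{1}
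$$

The inertia matrix has diagonal $I_x,I_y,I_z$ and product of inertia $I_{xz}$. Put $V=|\dot{\mathbf P}|$ and $\boldsymbol\nu=\mathbf R^T\dot{\mathbf P}/V$, so that $\nu_2=\sin\beta$. The air density is constant, and $\bar q$ is the dynamic pressure.

The body force is $\mathbf F=(T+X,Y,Z)$. Here $X$ is any smooth function of $V,\boldsymbol\nu,\boldsymbol\Omega$ and the deflections, and

$$
\begin{aligned}
Y&=\bar qS\Big(C_{Y_\beta}\nu_2+\tfrac b{2V}(C_{Y_p}p+C_{Y_r}r)+C_{Y_{\delta_a}}\delta_a+C_{Y_{\delta_r}}\delta_r\Big),\\
Z&=\bar qS\Big(C_{Z_0}+C_{Z_\alpha}\nu_3+\tfrac{\bar c}{2V}C_{Z_q}q+C_{Z_{\delta_e}}\delta_e\Big).
\end{aligned}
$$

The quantities $\mathcal L/b$ and $\mathcal N/b$ have the form of $Y$, and $\mathcal M/\bar c$ has the form of $Z$, each with its own constant coefficients. Steady symmetric wake loads may be included in $X$, $C_{Z_0}$ and $C_{\mathcal M_0}$. Other wake loads belong to the bounded signal $\mathbf d$.

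Suppose that $C_{Z_{\delta_e}}\ne0$ and that $(\delta_a,\delta_r)\mapsto(Y,\mathcal L)$ is invertible. There are then unique constants $\ell_e,\ell_r,k$ for which the deflections cancel in

$$
\begin{aligned}
\mathcal M-\ell_eZ&=\upsilon^2(M_0+M_\alpha\nu_3)+\upsilon M_qq,\\
\mathcal N-k\mathcal L+\ell_rY&=\upsilon^2N_\beta\nu_2+\upsilon(N_pp+N_rr),\qquad \upsilon=V/V_0.
\end{aligned} \tag{2}
$$

These identities define $M_0,M_\alpha,M_q,N_\beta,N_p,N_r$.

At trim, $\dot{\mathbf P}=V_0\mathbf i_1$, and $\mathbf R=\mathbf R_0$ is a pitch rotation through $\alpha_0$. Here $|\alpha_0|<\pi/2$ and

$$
M_0+M_\alpha\sin\alpha_0=\ell_emg\cos\alpha_0. \tag{3}
$$

Define

$$
\begin{gathered}
J_r=I_z+kI_{xz},\qquad J_p=I_{xz}+kI_x,\qquad M_\theta=M_\alpha\cos\alpha_0+\ell_emg\sin\alpha_0,\\
N_\psi=\ell_rmg\sin\alpha_0-N_\beta\cos\alpha_0,\qquad N_\phi=\ell_rmg\cos\alpha_0+N_\beta\sin\alpha_0,
\end{gathered}
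$$

and the polynomials

$$
\begin{aligned}
D_\theta(s)&=I_ys^2-M_qs-M_\theta=I_y(s-\lambda)(s+\lambda'),\\
D_\psi(s)&=J_rs^2-N_rs-N_\psi=J_r(s-\kappa)(s+\kappa'),\\
D_\phi(s)&=J_ps^2+N_ps+N_\phi,\\
D_\beta(s)&=\sin\alpha_0\,D_\psi(s)-\cos\alpha_0\,D_\phi(s),\\
\mathbf h(s)&=\ell_ems^2(\sin\alpha_0,0,\cos\alpha_0)+\frac{s\cos\alpha_0}{V_0}(2\ell_emg,0,M_\alpha).
\end{aligned}
$$

**Assumption 1.** The elimination (2) and the trim (3) exist. The numbers $M_\theta,J_r,N_\psi$ are positive, $D_\psi$ and $D_\phi$ have no common root, and

$$
h_*:=h_3(\lambda)-\frac{g}{V_0\lambda}h_1(\lambda)\ne0.
$$

This assumption is in force throughout. It allows $\lambda,\lambda',\kappa,\kappa'$ to be taken positive. The number $\lambda$ is the elevator zero, and $\kappa$ is the rudder zero when the roll angle is held fixed.

Write $\mathbf R=\mathbf R_0\mathbf E$. Let $\phi$ be the Euler roll angle of $\mathbf E$, and put $\theta=E_{13}$ and $\psi=-E_{12}$. These are local coordinates that agree with the Euler angles to first order. Set

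$$
\mathbf x=(\boldsymbol\Theta,\boldsymbol\Omega),\qquad \boldsymbol\xi=\mathbf P-\mathbf P(0)-V_0t\,\mathbf i_1,\qquad \mathbf v=\dot{\boldsymbol\xi},\qquad \mathbf w=(\mathbf v,\dot{\mathbf v},\mathbf d).
$$

Let $\mathbf b_3^0$ be the trim value of $\mathbf b_3$. The symbol $O_n$ denotes a term of order $|(\boldsymbol\Theta,q,r)|^n$. It never involves $p$.

**Lemma 3.** For small $\mathbf x$ and $\mathbf v$, every motion satisfies

$$
\dot\phi=p+O_2,\qquad \dot\theta=q+p\psi+O_3,\qquad \dot\psi=r-p\theta+O_3, \tag{4}
$$

$$
I_y\dot q=M_\theta\theta+M_qq+(I_z-I_x)pr-I_{xz}(p^2-r^2)+\tfrac12M_0(\phi^2+\theta^2)+W_e+O_3, \tag{5}
$$

$$
J_r\dot r-J_p\dot p=N_\psi\psi+N_\phi\phi+N_pp+N_rr-q(j_1p+j_2r)+W_r+O_3. \tag{6}
$$

Here $j_1,j_2$ are constants, and

$$
\begin{aligned}
W_e&=\mathbf h(\partial)\cdot\boldsymbol\xi+\ell_em(\mathbf b_3-\mathbf b_3^0)\cdot\dot{\mathbf v}+O\big(|\mathbf v|^2+|\mathbf v||\mathbf x|+|\mathbf d|\big),\\
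W_r&=-\ell_rm\,\mathbf b_2\cdot\dot{\mathbf v}+O(|\mathbf v|+|\mathbf d|).
\end{aligned} \tag{7}
$$

In particular, $W_e,W_r=O(|\mathbf w|)$. Moreover, a smooth invertible feedback transformation replaces $(T,\delta_a,\delta_e,\delta_r)$ by inputs $(\mathbf F,u)$ with $\dot p=u+O(|\mathbf d_M|)$.

Split the state into a lateral part $\mathbf x_a=(\phi,\psi,p,r)$ and a pitch part $\mathbf x_s=(\eta,\zeta)$, where $\eta=q+\lambda'\theta$ and $\zeta=q-\lambda\theta$. Lemma 3 gives

$$
\begin{aligned}
\dot{\mathbf x}_a&=\mathbf A\mathbf x_a+\mathbf Bu+O(|\mathbf x|^2+|\mathbf w|),\\
\dot\eta&=\lambda\eta+Q(\mathbf x_a)+W_e/I_y+O(|\mathbf x_s|^2+|\mathbf x|^3),\\
\dot\zeta&=-\lambda'\zeta+O(|\mathbf x|^2+|\mathbf w|).
\end{aligned} \tag{8}
$$

The remainders do not involve $u$. The pair $(\mathbf A,\mathbf B)$ represents the linear equations $\dot\phi=p$, $\dot\psi=r$, $\dot p=u$ and $D_\psi(\partial)\psi=D_\phi(\partial)\phi$. The quadratic form is

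$$
Q=\lambda'p\psi+\frac{(I_z-I_x)pr-I_{xz}(p^2-r^2)+\frac12M_0\phi^2}{I_y}.
$$

Once the position is prescribed, no input acts linearly on the unstable mode $\eta$. The quadratic action of the lateral motion is measured by

$$
\Pi(\omega)=\lambda'\operatorname{Re}(sD_\psi\overline{D_\phi})+\frac{|s|^2\big[(I_z-I_x)\operatorname{Re}(D_\psi\overline{D_\phi})-I_{xz}(|D_\psi|^2-|D_\phi|^2)\big]+\frac12M_0|D_\psi|^2}{I_y}, \tag{9}
$$

evaluated at $s=\lambda/2+i\omega$. This is an even polynomial in $\omega$ of degree at most six.

**Lemma 4.** The following statements hold for $\dot{\mathbf x}_a=\mathbf A\mathbf x_a+\mathbf Bu$.

1. There are linear coordinates $f_0,\dots,f_3$ in which $\dot f_j=\frac\lambda2f_j+f_{j+1}$ for $j\le2$, and in which $Q$ has symbol $\Pi$.
2. For every $t_s>0$ there is $\mathbf k\in C_c^\infty((0,t_s);\mathbb R^4)$ such that $u=\mathbf k(t)\cdot\mathbf x_a(0)$ gives $\mathbf x_a(t_s)=0$.
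3. Suppose that $\Pi$ takes both signs. For every sufficiently large $t_s$ there are inputs $u_\pm\in C_c^\infty(0,t_s)$ whose responses from zero return to zero at $t_s$ and satisfy $\int_0^{t_s}e^{-\lambda t}Q(\mathbf x_a)\,dt=\pm1$.

### B. Slot motion

As in [1], the slot is

$$
\mathbf P_d=\mathbf P_l+\mathbf C_{IW}(\mu_l,\gamma_l,\chi_l)(r_x,r_y,0)^T,\qquad r_y\ne0,
$$

where $\mathbf P_l$ is the leader's position and $\mathbf C_{IW}$ is its wind-to-inertial rotation. Put $\boldsymbol\xi_d=\mathbf P_d-\mathbf P_d(0)-V_0t\,\mathbf i_1$.

For $t\le0$, the leader flies straight and level, $\mathbf d=0$, and the follower is trimmed in the slot. Thus $\mathbf e=\boldsymbol\xi-\boldsymbol\xi_d$. This initial condition is the only use of causality in the negative results.

A *test maneuver* is level coordinated flight at speed $V_0$ with

$$
\mu_l=\epsilon\varphi(t),\qquad \dot\chi_l=\frac g{V_0}\tan\mu_l.
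$$

The profile $\varphi\in C_c^\infty(0,\infty)$ is odd about some instant and satisfies $\mathscr L\varphi\ne0$. The heading returns to zero, so $\|\boldsymbol\xi_d\|_3=O(|\epsilon|)$.

Uniformly in time, $\xi_{d1}=-r_y\chi_l+O(\epsilon^2)$ and $\xi_{d3}=r_y\sin\mu_l$. Therefore

$$
\mathbf h(\lambda)\cdot\mathscr L\boldsymbol\xi_d=\frac{|\mathbf h(\lambda)|}\lambda\Gamma\epsilon+O(\epsilon^2),\qquad \Gamma:=\frac{r_yh_*}{|\mathbf h(\lambda)|}\,\lambda\mathscr L\varphi\ne0. \tag{10}
$$

Among profiles with $\|\ddot\varphi\|\le1$, the supremum of $\lambda\mathscr L\varphi=\lambda^{-1}\mathscr L\ddot\varphi$ is $\lambda^{-2}$. It is approached by taking $\ddot\varphi=1$ on nearly all of a long initial interval.

**Definition 1.** The slot is *exactly trackable* if some causal controller, which may use the current value of $\ddot{\mathbf P}_d$, has the following property when $\mathbf d=0$. For each $\rho>0$, every slot motion with sufficiently small $\|\dot{\boldsymbol\xi}_d\|_1$ yields $\mathbf e\equiv0$ and $\|\mathbf x\|\le\rho$.

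## IV. Accuracy limits and control design

### A. Error floor at zero sideslip

Let $\Sigma=\|\boldsymbol\Theta\|_1+\|\mathbf v\|$ measure the deviation of the state from trim.

**Theorem 1.** Fix a test profile $\varphi$. There are $C,\rho_0>0$, independent of the controller, such that the following statements hold for every follower motion whenever $|\epsilon|,\|\mathbf d\|\le\rho_0$.

1. If $\Sigma\le\rho_0$, then
$$
\|\mathbf e\|\ge|\Gamma\epsilon|-C\big(\epsilon^2+\Sigma^2+\|\mathbf d\|\big). \tag{11}
$$
2. Suppose that $D_\beta$ has degree two and no root on the imaginary axis. If $\|\boldsymbol\Theta\|_3+\|\mathbf v\|_1\le\rho$ with $0<\rho\le\rho_0$, then
$$
\|\mathbf e\|\ge\big(|\Gamma|-C\rho-C|\epsilon|\big)|\epsilon|-C\rho^{2/3}\|\beta\|^{4/3}-C\|\mathbf d\|. \tag{12}
$$

*Proof.* We may assume that $\epsilon\ne0$ and $\|\mathbf e\|\le|\Gamma\epsilon|$. Then $\|\boldsymbol\xi\|\le C|\epsilon|$.

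The first step establishes (11). Integration by parts is prepared by the identity

$$
(\mathbf b_3-\mathbf b_3^0)\cdot\dot{\mathbf v}=\partial\big[(\mathbf b_3-\mathbf b_3^0)\cdot\mathbf v\big]-\dot{\mathbf b}_3\cdot\mathbf v.
$$

Together with (7) and (8), it gives

$$
I_y(\dot\eta-\lambda\eta)=\mathbf h(\partial)\cdot\boldsymbol\xi+\dot g_1+g_2,
$$

where $g_1(0)=0$ and $\|g_1\|+\|g_2\|\le C(\Sigma^2+\|\mathbf d\|)$.

Multiply by $e^{-\lambda t}$ and integrate. The boundary terms vanish because $\eta,\boldsymbol\xi,\mathbf v,g_1$ are bounded and start at zero. Hence

$$
|\mathbf h(\lambda)\cdot\mathscr L\boldsymbol\xi|\le C(\Sigma^2+\|\mathbf d\|).
$$

Since $|\mathscr L\mathbf e|\le\|\mathbf e\|/\lambda$, equation (10) yields (11).

The second step shows that, under the hypotheses of part 2,

$$
\Sigma\le C(\Sigma_0+\|\mathbf d\|),\qquad \Sigma_0:=\sqrt{\rho|\epsilon|}+\rho^{1/3}\|\beta\|^{2/3}. \tag{13}
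$$

If $|\epsilon|\ge\rho$ or $\|\beta\|\ge\rho$, then $\Sigma\le\rho\le\Sigma_0$. Assume that neither holds. Landau's inequality $\|\dot f\|^2\le4\|f\|\|\ddot f\|$ gives $\|\mathbf v\|\le C\Sigma_0$.

Put $\chi=\psi\cos\alpha_0-\phi\sin\alpha_0$. Expanding $V\sin\beta=\mathbf b_2\cdot\dot{\mathbf P}$ gives

$$
V_0\chi=\dot\xi_2-V\sin\beta+g_3,\qquad g_3=V_0\sin\alpha_0\,(E_{32}-\phi)+(\mathbf b_2-\mathbf i_2)\cdot\mathbf v.
$$

The smooth function $E_{32}-\phi$ of $\boldsymbol\Theta$ is of third order, so $\|g_3\|_1\le C\rho\Sigma$.

Convolve this identity with an even smooth mollifier of width

$$
\tau=\max\big\{(|\epsilon|/\rho)^{1/4},\ (\|\beta\|/\rho)^{1/3}\big\}\le1.
$$

Because the mollifier is even and $\|\chi\|_3\le C\rho$, this changes $\chi$ and $\dot\chi$ by at most $C\rho\tau^2$. Move the derivatives of $\xi_2$ and $V\sin\beta$ onto the mollifier. The result is

$$
\|\chi\|_1\le C\Big(\frac{|\epsilon|}{\tau^2}+\frac{\|\beta\|}\tau+\rho\Sigma+\rho\tau^2\Big)\le C(\Sigma_0+\rho\Sigma).
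$$

The body rates are a smooth matrix function of $\boldsymbol\Theta$, equal to the identity at zero, times $\dot{\boldsymbol\Theta}$. Hence $\|\boldsymbol\Omega-\dot{\boldsymbol\Theta}\|_1\le C\rho\Sigma$. Substitute this into (5) and (6), and eliminate $\psi$ in favor of $\chi$:

$$
\begin{aligned}
D_\theta(\partial)\theta&=\ell_em\,\mathbf b_3^0\cdot\dot{\mathbf v}+g_4,\\
D_\beta(\partial)\phi&=-D_\psi(\partial)\chi-\ell_rm\cos\alpha_0\,\dot v_2+g_5.
\end{aligned}
$$

Here $\|g_4\|+\|g_5\|\le C(\|\mathbf v\|+\rho\Sigma+\|\mathbf d\|)$.

Apply part 1 of Lemma 1 to these equations and to their first distributional derivatives. In each case the right side contains at most two derivatives of the bounded functions $\mathbf v,\chi,\dot\chi,g_4,g_5$. Since $\psi$ is a linear combination of $\chi$ and $\phi$, we obtain

$$
\Sigma\le C(\Sigma_0+\rho\Sigma+\|\mathbf d\|).
$$

For small $\rho_0$ this proves (13). Substituting (13) into (11) gives (12). ∎

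Two consequences follow for $\mathbf d=0$.

First, take any fixed smooth, time-invariant, finite-dimensional controller that makes the trim in the slot exponentially stable. It has finite small-signal gain, so $\Sigma=O(|\epsilon|)$ and

$$
\liminf_{\epsilon\to0}\frac{\|\mathbf e\|}{|\epsilon|}\ge|\Gamma|.
$$

This covers the controller of [1] at every tuning that exponentially stabilizes (1). It does not contradict the theorems of [1]. It shows that their treatment of the lumped disturbances cannot be extended to the surface forces.

Second, if $\beta\equiv0$, then (12) gives essentially the same floor in a neighborhood of trim that does not shrink with $\epsilon$. The bound by $\rho$ holds whenever the states, inputs and input rates stay close enough to their trim values. No regularity of the feedback law is required.

### B. Exact tracking with sideslip

The outer loop commands

$$
\begin{gathered}
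\mathbf F=m\mathbf R^T\big(\mathbf a_f-K_P\mathbf e-K_D\dot{\mathbf e}-\widehat{\mathbf d}-g\mathbf i_3\big),\\
\widehat{\mathbf d}=\frac1{\mathcal T}\Big(\dot{\mathbf e}+K_D\mathbf e+K_P\int_0^t\mathbf e\Big),
\end{gathered} \tag{14}
$$

with fixed $K_P,K_D>0$ and $0<\mathcal T\le1$. The feedforward is $\mathbf a_f=\ddot{\mathbf P}_d$ if this signal is available, and $\mathbf a_f=0$ otherwise. The signal $\widehat{\mathbf d}$ is a first-order disturbance observer of the type used in [1]. It estimates

$$
\mathbf d_e=\mathbf d_F+\mathbf a_f-\ddot{\mathbf P}_d.
$$

Three inputs are now committed, and only $u$ remains to stabilize the attitude. Choose $t_s,\mathbf k,u_\pm$ from Lemma 4, with $e^{-\lambda't_s}\le1/2$. Put $t_n=nt_s$. On $[t_n,t_{n+1}]$, apply

$$
u(t)=\mathbf k(t-t_n)\cdot\mathbf x_a(t_n)+\sqrt{|\eta(t_n)|}\times
\begin{cases}u_-(t-t_n),&\eta(t_n)\ge0,\\ u_+(t-t_n),&\eta(t_n)<0.\end{cases} \tag{15}
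$$

The second term is a burst of wing rocking whose quadratic effect cancels the unstable pitch mode. The controller uses the model and the full state. It needs no bound on the maneuver or the disturbance.

**Theorem 2.** Suppose that $\Pi$ takes both signs. There are $C,\epsilon_0>0$, independent of $\mathcal T$, with the following property. If

$$
\bar\epsilon:=\|\dot{\boldsymbol\xi}_d\|_1+\|\mathbf d\|\le\epsilon_0,
$$

then the solution of (1), (14), (15) exists for all $t\ge0$, and:

1. $\|\mathbf e\|_1\le C\mathcal T\|\mathbf d_e\|$. In particular, $\mathbf e\equiv0$ when $\mathbf a_f=\ddot{\mathbf P}_d$ and $\mathbf d_F=0$.
2. The states $\mathbf x,\mathbf v$ and all four physical inputs stay within $C\sqrt{\bar\epsilon}$ of trim.
3. If $\dot{\boldsymbol\xi}_d$, $\ddot{\boldsymbol\xi}_d$ and $\mathbf d$ tend to zero, these states and inputs return to trim.

Consequently, the slot is exactly trackable.

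*Proof.* The first step concerns the outer loop. While the state is near trim, (14) gives

$$
\ddot{\mathbf e}+K_D\dot{\mathbf e}+K_P\mathbf e=\mathbf d_e-\widehat{\mathbf d},\qquad \mathcal T\dot{\widehat{\mathbf d}}=\mathbf d_e-\widehat{\mathbf d},\qquad \widehat{\mathbf d}(0)=0.
$$

These equations do not involve the attitude. The second gives $\|\widehat{\mathbf d}\|\le\|\mathbf d_e\|$.

By (14), $\int_0^t\mathbf e$ is the response of the stable filter $1/(s^2+K_Ds+K_P)$ to $\mathcal T\widehat{\mathbf d}$. Its first two derivatives are therefore bounded by $C\mathcal T\|\mathbf d_e\|$. This gives statement 1, and also $\|\mathbf w\|\le C\bar\epsilon$. Under the hypothesis of statement 3, $\mathbf w\to0$.

The second step concerns one period of the inner loop. Let a subscript $n$ denote a value at $t_n$. Set

$$
w_n=\operatorname*{ess\,sup}_{[t_n,t_{n+1}]}|\mathbf w|,\qquad \sigma_n^2=|\mathbf x_{a,n}|^2+|\eta_n|+|\zeta_n|+w_n.
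$$

If $\sigma_n$ is small, Gronwall's inequality shows that the solution exists throughout the period, with $|\mathbf x|+|u|\le C\sigma_n$. The last two equations of (8) then give $|\mathbf x_s|\le C\sigma_n^2$.

Let $\bar{\mathbf x}_a$ be the response of the linear lateral system to (15), starting from $\mathbf x_{a,n}$. The first equation of (8) gives $|\mathbf x_a-\bar{\mathbf x}_a|\le C\sigma_n^2$. By Lemma 4,

$$
\bar{\mathbf x}_a(t_{n+1})=0,\qquad |\bar{\mathbf x}_a|^2\le C\big(|\mathbf x_{a,n}|^2+|\eta_n|\big),
$$

$$
\int_{t_n}^{t_{n+1}}e^{-\lambda(t-t_n)}Q(\bar{\mathbf x}_a)\,dt=-\eta_n+O\big(|\mathbf x_{a,n}|^2+|\mathbf x_{a,n}|\sqrt{|\eta_n|}\big).
$$

Also, $Q(\mathbf x_a)-Q(\bar{\mathbf x}_a)=O(\sigma_n^3)$. Apply variation of constants to (8), and Young's inequality to the cross term. For a fixed $C_1\ge1$,

$$
\begin{aligned}
|\mathbf x_{a,n+1}|^2&\le C\sigma_n^4,\\
|\eta_{n+1}|&\le\tfrac14|\eta_n|+C_1|\mathbf x_{a,n}|^2+C(\sigma_n^3+w_n),\\
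|\zeta_{n+1}|&\le\tfrac12|\zeta_n|+C_1\big(|\eta_n|+|\mathbf x_{a,n}|^2\big)+C(\sigma_n^3+w_n).
\end{aligned}
$$

Choose

$$
\mathbb V_n=|\zeta_n|+4C_1|\eta_n|+2C_1(1+4C_1)|\mathbf x_{a,n}|^2.
$$

Since $\sigma_n^2\le\mathbb V_n+w_n$, for small $\mathbb V_n$ and $w_n$ we obtain

$$
\mathbb V_{n+1}\le\tfrac12\mathbb V_n+C\big(\mathbb V_n^{3/2}+w_n\big)\le\tfrac34\mathbb V_n+Cw_n.
$$

As $\mathbb V_0=0$, induction gives $\mathbb V_n\le C\bar\epsilon$ for all $n$, provided $\epsilon_0$ is small. The solution is therefore global, with $|\mathbf x|+|u|\le C\sqrt{\bar\epsilon}$.

The physical inputs are smooth functions of $(\mathbf x,\mathbf v,\mathbf F,u)$, which proves statement 2. If $w_n\to0$, the same recursion gives $\mathbb V_n\to0$, which proves statement 3. ∎

The square root cannot be improved. By (11), any undisturbed motion with $\|\mathbf e\|\le\frac12|\Gamma\epsilon|$ has $\Sigma\ge\sqrt{|\epsilon|}/C$ for small $\epsilon$.

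Statement 1 also recovers the kind of guarantee sought in [1]. Without feedforward, and with small unknown disturbances, the error can be made arbitrarily small through $\mathcal T$ while the input bounds stay fixed.

### C. Necessity of the sign condition

**Definition 2.** An airframe satisfying Assumption 1 is *plain* if

$$
I_{xz}=k=M_0=N_p=0,\qquad I_z>I_x,\qquad N_r\le\lambda I_z.
$$

Thus the body axes are principal, and the aileron-rudder combination without side force produces no yawing moment. The reduced moments (2) have no constant pitching term and no roll-rate term. The last inequality holds, for example, if the reduced yaw damping is dissipative.

**Theorem 3.**

1. If $\Pi$ has degree six and no real root, the slot is not exactly trackable. Hence, if $\Pi$ has degree six and no multiple real root, the slot is exactly trackable if and only if $\Pi$ changes sign.
2. For a plain airframe, the slot is exactly trackable if and only if
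$$
\lambda>2\kappa.
$$

*Proof.* Both negative statements are proved by contradiction. Fix a test profile. Suppose that a motion has $\mathbf d=0$, $\mathbf e\equiv0$ and $\|\mathbf x\|\le\rho$, where $0<|\epsilon|\le\rho$ and $\rho$ is small. Then $\boldsymbol\xi=\boldsymbol\xi_d$, so $\|\mathbf w\|\le C|\epsilon|$. Equations (7) and (10) give

$$
\mathscr L(W_e/I_y)=\Gamma_1\epsilon+O(\rho|\epsilon|),\qquad \Gamma_1=\frac{|\mathbf h(\lambda)|\Gamma}{\lambda I_y}\ne0. \tag{16}
$$

*Part 1.* Let $\varsigma$ be the sign of $\Pi$. For some $c_*>0$, the even polynomial $\varsigma\Pi-c_*\sum_{j=0}^3\omega^{2j}$ is nonnegative. By polynomial spectral factorization, it equals $|\sum_{j=0}^3\gamma_j(i\omega)^j|^2$ with real $\gamma_j$.

Use the coordinates of Lemma 4. Lemma 2 provides $H(f_0,f_1,f_2)$ such that, after decreasing $c_*$,

$$
\varsigma(Q+H')\ge c_*|\mathbf x_a|^2.
$$

The input $u$ does not appear in $\dot H$. By (8), $\dot H-\lambda H=H'+O(|\mathbf x|^3+\rho|\epsilon|)$. Thus $\Xi=\eta+H$ satisfies

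$$
\varsigma(\dot\Xi-\lambda\Xi)\ge(c_*-C\rho)|\mathbf x_a|^2+\varsigma W_e/I_y-C|\mathbf x_s|^2-C\rho|\epsilon|. \tag{17}
$$

Both $\dot\eta-\lambda\eta$ and $\dot\zeta+\lambda'\zeta$ are $O(\rho|\mathbf x|+|\epsilon|)$. Part 2 of Lemma 1 therefore gives

$$
[\mathbf x_s]_2\le C\big(\rho[\mathbf x_a]_2+|\epsilon|\big).
$$

The function $\Xi$ is bounded and starts at zero. Integrating (17) against $e^{-\lambda t}$ yields

$$
0\ge(c_*-C\rho)[\mathbf x_a]_2^2+\varsigma\Gamma_1\epsilon-C\rho|\epsilon|.
$$

For small $\rho$, this is impossible whenever $\varsigma\Gamma_1\epsilon>0$. The stated equivalence now follows from Theorem 2.

*Part 2, sufficiency.* Put $c=(I_z-I_x)/I_y>0$ and $K=N_\phi/I_z$. Assumption 1 gives $K\ne0$. Define

$$
a_0=\Big(\frac\lambda2-\kappa\Big)\Big(\frac\lambda2+\kappa'\Big),\qquad a_1=\lambda+\kappa'-\kappa\ge0,\qquad a_2=\frac\lambda2\Big(\lambda'+\frac{c\lambda}2\Big)>0.
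$$

For a plain airframe, $Q=p(\lambda'\psi+cr)$, and (9) becomes

$$
\frac{\Pi(\omega)}{I_zN_\phi}=(a_0-\omega^2)(a_2+c\omega^2)-\lambda'a_1\omega^2. \tag{18}
$$

If $\lambda>2\kappa$, this is positive at zero and negative for large $\omega$. Theorem 2 applies.

*Part 2, necessity.* Suppose that $\lambda\le2\kappa$, so that $a_0\le0$. Since (18) has degree four, it does not control $p$. We remove $p$ by a transformation of Goh type [17].

With $\mathbf z=(\theta,q,\psi,r)$, equations (4)–(6) read

$$
\dot{\mathbf z}=\mathbf A_z\mathbf z+\mathbf b\phi+p\mathbf G\mathbf z+\mathbf w_z+O_3,\qquad \dot\phi=p+O_2,
$$

where

$$
\mathbf b=(0,0,0,K),\qquad \mathbf{Gz}=(\psi,\ cr,\ -\theta,\ -j_1q/I_z),\qquad \mathbf w_z=(0,W_e/I_y,0,W_r/I_z).
$$

Here $j_2=0$ by Appendix C. The matrix $\mathbf A_z$ has a pitch block with eigenvalues $\lambda,-\lambda'$ and a yaw block with eigenvalues $\kappa,-\kappa'$.

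Put $\mathbf y=e^{-\phi\mathbf G}\mathbf z$. The terms containing $p\mathbf G$ cancel exactly, and

$$
\dot{\mathbf y}=\mathbf A_z\mathbf y+\mathbf b\phi+\phi\big[\mathbf A_z\mathbf{Gy}-\mathbf G(\mathbf A_z\mathbf y+\mathbf b\phi)\big]+\mathbf w_z+O(\mathcal R), \tag{19}
$$

where $\mathcal R=|\mathbf y|^3+|\phi|^3+\rho|\epsilon|$.

Define new variables by

$$
f_0=y_3,\qquad f_1=y_4-\tfrac\lambda2y_3,\qquad K\phi=f_2+a_1f_1+a_0f_0.
$$

The linear part of (19) gives $\dot f_j=\frac\lambda2f_j+f_{j+1}$ for $j=0,1$.

The row $\boldsymbol\ell=(\lambda',1,0,0)$ satisfies $\boldsymbol\ell\mathbf A_z=\lambda\boldsymbol\ell$ and $\boldsymbol\ell\mathbf{Gy}=\lambda'y_3+cy_4$. Applying it to (19) gives

$$
(\partial-\lambda)\boldsymbol\ell\mathbf y=\frac1K(f_2+a_1f_1+a_0f_0)(-cf_2-\lambda'f_1+a_2f_0)+\frac{W_e}{I_y}+O(\mathcal R).
$$

The product of the two parentheses has the right side of (18) as its symbol. So does $-\mathcal D$, where

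$$
\mathcal D=cf_2^2+(a_2+\lambda'a_1-ca_0)f_1^2-a_0a_2f_0^2.
$$

The Cauchy-Schwarz inequality gives $\mathcal D\ge c_*\phi^2$ for some $c_*>0$. This includes the case $a_0=0$, since $f_0$ then does not occur in $\phi$.

By Lemma 2 there is $H(f_0,f_1)$ for which $\Xi=\boldsymbol\ell\mathbf y+H$ satisfies

$$
\dot\Xi-\lambda\Xi=-\mathcal D/K+W_e/I_y+O(\mathcal R). \tag{20}
$$

It remains to bound $\mathcal R$. The matrix $\mathbf A_z$ is diagonalizable over $\mathbb R$. None of its eigenvalues equals $\lambda/3$, because $\kappa\ge\lambda/2$. Also, (19) gives

$$
\dot{\mathbf y}=\mathbf A_z\mathbf y+O(|\phi|+\rho|\mathbf y|+|\epsilon|).
$$

Part 2 of Lemma 1 with $n=3$ yields $[\mathbf y]_3\le C([\phi]_3+|\epsilon|)$. Since $[\phi]_3^3\le\rho[\phi]_2^2$,

$$
\mathscr L\mathcal R\le C\rho\big([\phi]_2^2+|\epsilon|\big).
$$

Let $\varsigma=-\operatorname{sgn}K$. Integrate (20) against $\varsigma e^{-\lambda t}$ and use (16):

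$$
0\ge\Big(\frac{c_*}{|K|}-C\rho\Big)[\phi]_2^2+\varsigma\Gamma_1\epsilon-C\rho|\epsilon|.
$$

This is again impossible for small $\rho$ when $\varsigma\Gamma_1\epsilon>0$. ∎

## V. Numerical verification

The hypotheses are checked for an F-16 at $V_0=200$ m/s, with air density $0.735$ kg/m³ and $r_y=9$ m. The geometry, inertias and moment derivatives are those tabulated in [1]. The lift data there are used as $C_{Z_0}=-0.05$ and $C_{Z_\alpha}=-5.3$. The remaining derivatives are not listed in [1], and the example uses rounded values based on Morelli's model [18]:

| $C_{Z_{\delta_e}}$ | $C_{Z_q}$ | $C_{Y_\beta}$ | $C_{Y_p}$ | $C_{Y_r}$ | $C_{Y_{\delta_a}}$ | $C_{Y_{\delta_r}}$ |
|---|---|---|---|---|---|---|
| −0.435 | −30.5 | −1.146 | −0.10 | 0.81 | 0.060 | 0.164 |

Equations (2) and (3) give $\ell_e=4.77$ m, $\ell_r=4.56$ m, $k=0.0244$ and $\alpha_0=2.01^\circ$. In SI units,

$$
\begin{aligned}
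D_\theta/I_y&=(s-15.09)(s+9.13),\\
D_\psi/J_r&=(s-3.475)(s+3.443),\\
D_\phi/J_r&=0.01922s^2-0.0130s+4.440,\\
D_\beta/J_r&=0.0159s^2+0.0119s-4.857,\\
Q&=9.13\,p\psi+0.960\,pr-0.0176(p^2-r^2)+0.456\,\phi^2.
\end{aligned}
$$

The roots of $D_\phi$ are not real, and $h_*/|\mathbf h(\lambda)|=0.999$. Assumption 1 therefore holds.

The roots of $D_\beta$ are real and nonzero, so both parts of Theorem 1 apply. Over profiles with $\|\ddot\varphi\|\le1$, the supremum of $|\Gamma|$ is $0.999\,r_y/\lambda^2$. The worst-case small-signal floor is thus about **3.9 cm per rad/s² of leader roll acceleration**.

The ratio $\Pi/|D_\psi|^2$ is approximately $14.5$ at $\omega=0$ and $-2.8$ at $\omega=10$ rad/s. Theorem 2 applies, and the same aircraft can track all sufficiently small slot motions with zero error.

## VI. Conclusions

When control-surface forces are included, tuning cannot make a zero-sideslip formation controller arbitrarily accurate near trim. Allowing sideslip removes the floor whenever $\Pi$ changes sign. The price is a motion of square-root amplitude, and no controller can pay less in order of magnitude. For plain airframes, exact tracking is possible precisely when $\lambda>2\kappa$.

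The construction establishes what the rigid-body model permits, and it is not proposed as a flight-ready autopilot. It assumes an exact model and ideal actuators. Its admissible maneuver size has not been estimated and may be very small. Large maneuvers and strongly asymmetric wake loads are outside the theorems.

## Appendix A: Proof of Lemma 1

By partial fractions, each $D_j(i\omega)/D(i\omega)$ is a constant plus the Fourier transform of an integrable kernel. Convolution gives a solution with the stated bound. Its difference from $f$ is a solution of the homogeneous equation that is bounded on $\mathbb R$, and hence is zero.

For part 2, integrate

$$
\partial\big(e^{-\lambda t}|f|^n\big)=e^{-\lambda t}\big((na-\lambda)|f|^n+n|f|^{n-2}fg\big)
$$

over $(0,\infty)$. Hölder's inequality gives $|na-\lambda|\,[f]_n^n\le n[f]_n^{n-1}[g]_n$.

## Appendix B: Proof of Lemma 2

For $i,j<n$, the form $(f_if_j)'=f_{i+1}f_j+f_if_{j+1}$ has symbol zero. Modulo these forms, the indices of a monomial can be moved toward each other until they are equal or adjacent. An adjacent product is $f_jf_{j+1}=\frac12(f_j^2)'$. Every form is thus equivalent to some $\sum_j\pi_jf_j^2$. Its symbol $\sum_j\pi_j\omega^{2j}$ determines the coefficients.

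## Appendix C: Proof of Lemma 3

Let $\theta_E=\theta+O_2$ be the Euler pitch angle of $\mathbf E$. The exact kinematics are

$$
\dot\phi=p+(q\sin\phi+r\cos\phi)\tan\theta_E,\qquad \dot\theta=E_{11}q+p\psi,\qquad \dot\psi=E_{11}r-p\theta.
$$

Since $E_{11}=\sqrt{1-\theta^2-\psi^2}$, these give (4). Also,

$$
E_{32}=\cos\theta_E\sin\phi=\phi+O_3,\qquad E_{33}=\cos\theta_E\cos\phi=1-\tfrac12(\phi^2+\theta^2)+O_3.
$$

From $\mathbf R=\mathbf R_0\mathbf E$,

$$
\begin{aligned}
\mathbf b_2\cdot\mathbf i_1&=-\psi\cos\alpha_0+E_{32}\sin\alpha_0,&\quad \mathbf b_2\cdot\mathbf i_3&=\psi\sin\alpha_0+E_{32}\cos\alpha_0,\\
\mathbf b_3\cdot\mathbf i_1&=\theta\cos\alpha_0+E_{33}\sin\alpha_0,&\quad \mathbf b_3\cdot\mathbf i_3&=-\theta\sin\alpha_0+E_{33}\cos\alpha_0.
\end{aligned}
$$

By (1), $Y$ and $Z$ are the $\mathbf b_2$ and $\mathbf b_3$ components of $m(\dot{\mathbf v}-g\mathbf i_3-\mathbf d_F)$. Substitute them into (2) and use (3):

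$$
\begin{aligned}
\mathcal M+d_{M2}&=M_\theta\theta+M_qq+M_0(1-E_{33})+W_e,\\
\mathcal N-k\mathcal L+d_{M3}-kd_{M1}&=N_\psi\psi+N_\phi E_{32}+N_pp+N_rr+W_r.
\end{aligned}
$$

With $\mathbf n=\upsilon\dot{\mathbf P}/V_0-\mathbf i_1$, the last terms are

$$
\begin{aligned}
W_e&=\mathbf b_3\cdot\big[\ell_em(\dot{\mathbf v}-\mathbf d_F)+M_\alpha\mathbf n\big]+M_0(\upsilon^2-1)+M_q(\upsilon-1)q+d_{M2},\\
W_r&=\mathbf b_2\cdot\big[-\ell_rm(\dot{\mathbf v}-\mathbf d_F)+N_\beta\mathbf n\big]+(\upsilon-1)(N_pp+N_rr)+d_{M3}-kd_{M1}.
\end{aligned}
$$

Now $\mathbf n=(2v_1,v_2,v_3)/V_0+O(|\mathbf v|^2)$ and $\upsilon^2-1=2v_1/V_0+O(|\mathbf v|^2)$. Using (3) once more gives (7). Euler's equations give (5) and (6), with

$$
j_1=I_y-I_x+kI_{xz},\qquad j_2=I_{xz}-k(I_z-I_y).
$$

Finally, $(Y,Z,\mathcal L)$ determines the three deflections, and $F_1$ then determines $T$. At fixed state and fixed $\mathbf F$, the acceleration $\dot p$ is affine in $\mathcal L$, with nonzero coefficient $J_r/(I_xI_z-I_{xz}^2)$. Its value for $\mathbf d_M=0$ can therefore be taken as the input $u$.

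## Appendix D: Proof of Lemma 4

For any smooth $f$, a solution of the linear lateral system is

$$
\mathbf x_a=\big(D_\psi(\partial)f,\ D_\phi(\partial)f,\ \partial D_\psi(\partial)f,\ \partial D_\phi(\partial)f\big),\qquad u=\partial^2D_\psi(\partial)f.
$$

The polynomials $D_\psi,D_\phi,sD_\psi,sD_\phi$ are linearly independent, because $D_\psi$ has degree two and is coprime to $D_\phi$. Hence $f_j=(\partial-\lambda/2)^jf$, for $0\le j\le3$, are linear coordinates on the state space. Every value of $u$ is obtained by a choice of $\partial^4f$. In these coordinates the system is a controllable chain, and the symbol of $Q$ is (9). This proves part 1.

Take a nonzero, nonnegative $\varpi\in C_c^\infty(0,t_s)$. By controllability,

$$
\mathbf W=\int_0^{t_s}\varpi\,e^{-\mathbf At}\mathbf{BB}^Te^{-\mathbf A^Tt}\,dt
$$

is invertible. The input $u=-\varpi\,\mathbf B^Te^{-\mathbf A^Tt}\mathbf W^{-1}\mathbf x_a(0)$ proves part 2.

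For part 3, take $f=e^{\lambda t/2}\tilde f$ with $\tilde f$ real. Plancherel's identity gives

$$
\int_{\mathbb R}e^{-\lambda t}Q(\mathbf x_a)\,dt=\frac1{2\pi}\int_{\mathbb R}\Pi(\omega)\,|\mathcal F\tilde f(\omega)|^2\,d\omega,
$$

where $\mathcal F$ is the Fourier transform. Since $\Pi$ is even and takes both signs, real Schwartz functions $\tilde f$ give both signs of the integral. The integral is continuous in the $H^3$ norm of $\tilde f$, so compactly supported smooth functions also give both signs. Translate them into $(0,t_s)$ and rescale.

## References

[1] Zhang, Q., and Liu, H. H. T., "Robust Nonlinear Control of Close Formation Flight," arXiv:1904.07479, 2019.

[2] Seiler, P., Pant, A., and Hedrick, J. K., "String Instabilities in Formation Flight: Limitations Due to Integral Constraints," *Journal of Dynamic Systems, Measurement, and Control*, 2004.

[3] Riehl, J. R., Hufstedler, E. A. L., Chatelain, P., and Hendrickx, J. M., "String Stability of Energy-Saving Aircraft Formations," arXiv:2103.14954, 2021.

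[4] Tomlin, C., Lygeros, J., Benvenuti, L., and Sastry, S., "Output Tracking for a Non-Minimum Phase Dynamic CTOL Aircraft Model," *IEEE Conference on Decision and Control*, 1995.

[5] Qiu, L., and Davison, E. J., "Performance Limitations of Non-Minimum Phase Systems in the Servomechanism Problem," *Automatica*, Vol. 29, 1993.

[6] Seron, M. M., Braslavsky, J. H., Kokotović, P. V., and Mayne, D. Q., "Feedback Limitations in Nonlinear Systems: From Bode Integrals to Cheap Control," *IEEE Transactions on Automatic Control*, Vol. 44, 1999.

[7] Aguiar, A. P., Hespanha, J. P., and Kokotović, P. V., "Performance Limitations in Reference Tracking and Path Following for Nonlinear Systems," *Automatica*, Vol. 44, 2008.

[8] Grizzle, J. W., Di Benedetto, M. D., and Lamnabhi-Lagarrigue, F., "Necessary Conditions for Asymptotic Tracking in Nonlinear Systems," *IEEE Transactions on Automatic Control*, Vol. 39, 1994.

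[9] Devasia, S., Chen, D., and Paden, B., "Nonlinear Inversion-Based Output Tracking," *IEEE Transactions on Automatic Control*, Vol. 41, 1996.

[10] Berger, T., Drücker, S., Lanza, L., Reis, T., and Seifried, R., "Tracking Control for Underactuated Non-Minimum Phase Multibody Systems," arXiv:2010.01010, 2020.

[11] Phillips, W. H., "Effect of Steady Rolling on Longitudinal and Directional Stability," NACA TN 1627, 1948.

[12] Crouch, P. E., "Spacecraft Attitude Control and Stabilization: Applications of Geometric Control Theory to Rigid Body Models," *IEEE Transactions on Automatic Control*, Vol. 29, 1984.

[13] Coron, J.-M., and Crépeau, E., "Exact Boundary Controllability of a Nonlinear KdV Equation with Critical Lengths," *Journal of the European Mathematical Society*, Vol. 6, 2004.

[14] Coron, J.-M., and Rivas, I., "Quadratic Approximation and Time-Varying Feedback Laws," *SIAM Journal on Control and Optimization*, Vol. 55, 2017.

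[15] Beauchard, K., and Marbach, F., "Quadratic Obstructions to Small-Time Local Controllability for Scalar-Input Systems," *Journal of Differential Equations*, Vol. 264, 2018.

[16] Willems, J. C., and Trentelman, H. L., "On Quadratic Differential Forms," *SIAM Journal on Control and Optimization*, Vol. 36, 1998.

[17] Goh, B. S., "Necessary Conditions for Singular Extremals Involving Multiple Control Variables," *SIAM Journal on Control*, Vol. 4, 1966.

[18] Morelli, E. A., "Global Nonlinear Parametric Modeling with Application to F-16 Aerodynamics," *American Control Conference*, 1998.
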